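# HOW THE NONLINEARITY SETS THE RATE OF BLIND COMPRESSED SENSING UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a dictionary can be learned in nonlinear blind compressed sensing. Each of $T$ signals is $s$-sparse in an unknown non-negative dictionary and yields $m>s$ Poisson counts, whose means are a known function $g$ of linear measurements. The dimensions and the photon level stay fixed while $T$ grows. We assume that $g$ is meromorphic, and is positive with nonzero derivative on the measurement range. The codes are i.i.d. from an unknown law with density bounded below. The dictionary is undercomplete and well conditioned, and is separable if $s$ is less than the number of atoms.

Under random pixel sampling, the minimax error is $T^{-1/(2d^s)+o(1)}$ when $g$ is a rational function of degree $d$. If $g$ is not rational, no estimator attains any polynomial rate. Bernoulli masks restore the rate $T^{-1/2}$ for every rational $g$, provided $s\ge2$ and $m\ge s+2$. They fail to do so for Beer's law. There the minimax error over every open set of dictionaries is $T^{-o(1)}$, although almost every individual dictionary can be learned at rate $T^{-1/2+o(1)}$.

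**Index Terms:** Blind Compressed Sensing, Nonlinear Measurements, Poisson Noise, Beer's Law, Minimax Rates.

## I. INTRODUCTION

Compressed sensing recovers a signal $x=A\theta$ from a few measurements when the dictionary $A$ is known and $\theta$ is sparse. Blind compressed sensing (BCS) infers $A$ as well, from the measurements of many signals. Its theory has mostly been developed for linear acquisition [1], [2]. Das and Rajwade [3] formulated nonlinear BCS, motivated by Beer's law in tomography and by variance stabilization. They bound the reconstruction error for square-root-transformed Poisson data, conditionally on a validation test being passed, and leave other nonlinearities open. The work in [4] gives algorithms for clipped and quantized data. The bounds in [5], [6] cover various noise models, but give consistency only when the number of observations per signal grows.

The usual situation in BCS is that signals are plentiful while each is measured only a few times. The codes then cannot be estimated consistently, which is the incidental parameter problem [7]. The dictionary may still be estimated consistently [8], but the rate is delicate. In panel models, parametric rates depend on moment identities that are free of the nuisance parameters [9], and these exist only for special links in binary response models [10]. In regression with noisy covariates, polynomial relations can be estimated at the parametric rate [11], and slower upper bounds are known for other relations [12]. We know of no result giving the optimal exponent as a function of the nonlinearity.

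In this paper, we find that exponent under pixel sampling for every admissible meromorphic link. It is set by the number of *complex* solutions of $g(t)=v$, even though $g$ is invertible on the real range of the data. For the Bernoulli masks used in [3], we treat rational links and Beer's law. In particular, *under Beer's law no algorithm learns the dictionary at a polynomial rate uniformly over an open set of dictionaries.*

The proofs adapt several known ideas. Rescaling near colliding components appears in finite mixtures [13], and moment matching is a standard route to lower bounds [14]. That branching obstructs fast rational approximation goes back to Gonchar [15]. Diophantine conditions enter statistical rates in boxcar deconvolution [16].

## II. THEORY

We first define the problem. Fix integers $1\le s\le k<n$ and $m\ge s+1$. Put $K=\binom ks$ and fix $0<\kappa\le1/(2K)$. The letter $S$ always denotes an $s$-element subset of $\{1,\dots,k\}$.

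**Dictionaries.** The class $\mathcal A$ consists of those $A\in[0,1]^{n\times k}$ having a list $R$ of $k$ rows such that $A_R$ has smallest singular value at least $\kappa$. If $s<k$, we also require $A_R$ to be diagonal, which is the separability condition of non-negative matrix factorization [17]. The rows $R$ are unknown. The phrases "open set of dictionaries" and "almost every dictionary" refer, for a fixed $R$, to the Euclidean space of the entries not forced to vanish.

**Codes.** Let $F_S$ be the face of $[0,1]^k$ formed by the vectors supported in $S$. The class $\mathcal M$ consists of the probability laws on $\bigcup_SF_S$ that dominate $\kappa$ times Lebesgue measure on each face. The codes $\theta_1,\dots,\theta_T$ are i.i.d. from an unknown $\mu\in\mathcal M$, and $x_i=A\theta_i$.

**Measurements.** We observe $\Phi_i\in\{0,1\}^{m\times n}$ and
$$y_i\sim\mathrm{Poiss}\big(g(\Phi_ix_i)\big),$$
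where $g$ acts entrywise. The known link $g$ is meromorphic on $\mathbb C$. On $[0,ns]$ it is finite and positive, and $g'\ne0$. Let $d$ be its degree if it is rational, and put $d=\infty$ otherwise.

The $\Phi_i$ are i.i.d., independent of the codes, and follow one of two designs:

- *Pixel sampling:* $m\le n$ distinct rows of the identity, chosen uniformly.
- *Bernoulli masks:* independent Bernoulli$(1/2)$ entries.

**Error.** Let $V_S(A)$ be the span of the atoms indexed by $S$. Measure the distance between subspaces by the norm of the difference of their orthogonal projections. Let $\Delta(A,\tilde A)\le1$ be the Hausdorff distance between the families $\{V_S(A)\}$ and $\{V_S(\tilde A)\}$.

For $s=k$, this compares column spaces. For $s<k$, it vanishes exactly when the atoms agree up to order and scale, since their lines are the one-dimensional intersections of the $V_S$. For $\mathcal U\subseteq\mathcal A$, the minimax error is
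$$\mathcal E_T(\mathcal U)=\inf_{\hat A}\ \sup_{A\in\mathcal U,\ \mu\in\mathcal M}\mathbb E\,\Delta(A,\hat A).$$
Positive constants $c,C$ may change from line to line and may depend on $n,k,s,m,\kappa,g$.

### II-A. Objective Function and Estimator

For a matrix $\Phi$ of design probability $p_\Phi>0$ and for $u\in\mathbb N^m$, define
$$M_{\Phi,u}(A,\mu)=\mathbb E\prod_{t=1}^m g\big((\Phi A\theta)_t\big)^{u_t},\qquad
\hat M_{\Phi,u}=\frac1{Tp_\Phi}\sum_{i:\,\Phi_i=\Phi}\ \prod_{t=1}^m(y_{it})_{u_t},$$
where $(y)_r=y(y-1)\cdots(y-r+1)$. The estimator of order $D\ge2$ is
$$(\hat A,\hat\mu)\in\arg\min_{\mathcal A\times\mathcal M}\ \max_{\Phi,\ \|u\|_\infty\le D}\big|\hat M_{\Phi,u}-M_{\Phi,u}(A,\mu)\big|.\tag{1}$$
A minimizer exists because $\mathcal A$ is compact and $\mathcal M$ is weakly compact.

For two models $(A,\mu)$ and $(\tilde A,\tilde\mu)$, write $\Delta=\Delta(A,\tilde A)$ and
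$$\varepsilon_D=\max_{\Phi,\ \|u\|_\infty\le D}\big|M_{\Phi,u}(A,\mu)-M_{\Phi,u}(\tilde A,\tilde\mu)\big|.$$
If $y\sim\mathrm{Poiss}(v)$ with $v$ bounded, then $\mathbb E(y)_r=v^r$ and
$$\mathbb E(y)_r^2=\sum_j\binom rj^2j!\,v^{2r-j}\le C^rr!.$$
Thus $\hat M_{\Phi,u}$ is unbiased. Summing standard deviations shows that the true and fitted models satisfy
$$\mathbb E\,\varepsilon_D\le D^{CD}\,T^{-1/2}.\tag{2}$$

### II-B. Performance Bounds

Our main theorem gives the exponent for every link in the model above.

**Theorem 1.** *Under pixel sampling, the following hold.*

*(a) If $d<\infty$, then $\mathcal E_T(\mathcal A)\le CT^{-1/(2d^s)}$. This is attained by (1) with a fixed order $D$.*

*(b) For every finite integer $1\le J\le d^s$ and all large $T$,*
$$\mathcal E_T(\mathcal A)\ge T^{-1/(2J)}\exp\Big(-C_J\frac{\log T}{\log\log T}\Big).\tag{3}$$

*Hence $\mathcal E_T(\mathcal A)=T^{-1/(2d^s)+o(1)}$, with $1/\infty=0$. A polynomial rate is possible if and only if $g$ is rational.*

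**Theorem 2.** *(a) Under Bernoulli masks, if $g$ is rational, $s\ge2$ and $m\ge s+2$, then $cT^{-1/2}\le\mathcal E_T(\mathcal A)\le CT^{-1/2}$.*

*(b) Suppose $g$ is a rational function of $e^{-t}$, as in Beer's law $g(t)=Ie^{-t}$. Under either design, $\mathcal E_T(\mathcal U)=T^{-o(1)}$ for every nonempty open set of dictionaries $\mathcal U\subseteq\mathcal A$.*

**Theorem 3.** *Use (1) with $D=\lceil\log T/(\log\log T)^2\rceil$, under either design. Then*
$$\sup_{\mu\in\mathcal M}\mathbb E\,\Delta(A,\hat A)\le T^{-1/2+o(1)}$$
*for every fixed $A\in\mathcal A$ if $g$ is rational, and for almost every fixed $A\in\mathcal A$ if $g(t)=Ie^{-t}$. The $o(1)$ term depends on $A$.*

The proofs rest on four lemmas. The first three bound the dictionary error by the moment error.

**Lemma 1.** *If $\varepsilon_D=0$ for all $D$, then any $s+1$ pixels have the same joint law in the two models, and $\Delta=0$.*

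**Lemma 2.** *Let $g$ be rational. In each of the following cases there are $D,C$ such that $\Delta^N\le C\varepsilon_D$ for all pairs of models:*

*(i) $N=d^s$;*

*(ii) $N=1$, under Bernoulli masks with $s\ge2$ and $m\ge s+2$;*

*(iii) $N=1$, with $A$ held fixed and $D,C$ depending on $A$.*

**Lemma 3.** *Let $g(t)=Ie^{-t}$. For almost every $A$ there are $c,C,\Delta_0>0$ such that, for all $\mu,\tilde A,\tilde\mu$ with $0<\Delta\le\Delta_0$,*
$$\Delta\le C^D\varepsilon_{D+2},\qquad\text{where } D=\big\lceil(\log(1/\Delta))^{1-c}\big\rceil.$$

The fourth lemma drives the lower bounds. Here $\|P\|$ is the sum of the absolute values of the coefficients of $P$.

**Lemma 4.** *Let $h$ be a nonconstant meromorphic function on $\mathbb C$, finite on $[0,1]$, of degree $d_h\le\infty$. Let $J\le d_h^s$ be finite. For almost every $a\in\mathbb R^s$ there is $C$ such that, for all $D\ge1$ and all polynomials $P_0,\dots,P_{J-1}$ in $s$ variables of degree at most $D$,*
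$$\sum_{j<J}\|P_j\|\le C^D\,\Big\|\sum_{j<J}\langle a,\theta\rangle^jP_j\big(h(\theta_1),\dots,h(\theta_s)\big)\Big\|_{L^2([0,1]^s)}.$$

**Corollary 1.** *Let $g(t)=1+t+\gamma t^2$ with $\gamma>0$, and let $s\ge2$ and $s+2\le m\le n$. As $\eta\to0$, the number of signals needed for minimax error $\eta$ is $\eta^{-2^{s+1}+o(1)}$ under pixel sampling. It is of order $\eta^{-2}$ under Bernoulli masks.*

This follows from Theorems 1 and 2(a) with $d=2$.

**Remarks about the bounds.** The lower bounds apply to all estimators, so no variance stabilizing transform or regularizer avoids them. They also hold over any larger class of dictionaries. The case $s=k$, $m=n$ of pixel sampling with Beer's law is the Poisson log-linear factor model. The results are statistical: we do not track the dependence of the constants on the dimensions, and we do not claim that (1) is efficiently computable.

## III. PROOFS

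### III-A. Identifiability and Local Coordinates

Let $R_S\subseteq R$ be the rows belonging to the atoms in $S$, with $R_S=R$ if $s=k$. Put $z=x_{R_S}$. The subspace $V_S=V_S(A)$ is a graph over $z$, with equations $x_w=\langle\beta_{S,w},z\rangle$.

The law of $z$ dominates a multiple of Lebesgue measure on the parallelepiped $\Omega=A_{R_S,S}[0,1]^s$. The function
$$\pi(z)=\prod_{i=1}^s\big(g(z_i)-g(0)\big)$$
vanishes on all signals in $V_{S'}$ with $S'\ne S$. It is nonzero almost everywhere on $[0,s]^s$.

**Proof of Lemma 1.** Either design reads any given $s+1$ pixels individually with positive probability. Since $g$ is injective on $[0,s]$, the moments determine their joint law.

Fix $S$. The law of $z$ is not singular, so some subspace $\tilde V$ of the second model projects bijectively onto the $z$ coordinates. For every $w$, the identity
$$\pi(z)\big(x_w-\langle\beta_{S,w},z\rangle\big)=0$$
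holds almost surely in the first model, and therefore in the second. It then holds on an open subset of $\tilde V$, so $\tilde V=V_S$. Both families have $K$ members, so they coincide. ∎

Lemmas 2 and 3 use the following setup. Let $A$ be near a fixed dictionary with the same rows $R$, and let $\Delta>0$ be small. Each $V_S$ has a unique nearby subspace $\tilde V_S$ in the second model. This is also a graph over $x_{R_S}$, with coefficients $\tilde\beta_{S,w}$.

Choose $S,w$ maximizing $\|\tilde\beta_{S,w}-\beta_{S,w}\|$, drop these subscripts, and write
$$\tilde\beta=\beta+\delta e,\qquad\|e\|=1,\qquad c\Delta\le\delta\le C\Delta.$$
On signals in the other subspaces of the second model, $\pi=O(\delta)$.

For an integer $N\ge1$, let $\sigma$ and $\tilde\sigma$ be the laws of $z$ in the two models, restricted to $x\in V_S$ and $x\in\tilde V_S$ respectively, and weighted by $\pi^{2N}$. For bounded $\psi$ on $[0,s]^{s+1}$,
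$$\mathbb E[\pi^{2N}\psi(z,x_w)]=\int\psi(z,\langle\beta,z\rangle)\,d\sigma,$$
$$\tilde{\mathbb E}[\pi^{2N}\psi(z,x_w)]=\int\psi(z,\langle\tilde\beta,z\rangle)\,d\tilde\sigma+O\big(\delta^{2N}\|\psi\|_\infty\big).\tag{4}$$

### III-B. Rational Links: Proof of Lemma 2

Suppose the claim fails. Then there are pairs of models, indexed by $\nu\to\infty$, with $\varepsilon_\nu<\Delta^N/\nu$. We suppress the index and pass to subsequences freely.

We may assume that both models converge, that $R,S,w$ are constant, and that $\beta\to\beta_*$ and $e\to e_*$. Lemma 1 applies to the limits. It gives $\delta\to0$, and shows that $\sigma$ and $\tilde\sigma$ have a common weak limit $\sigma_*$, with $\sigma_*\ge c\pi^{2N}dz$ on $\Omega$.

Let $\mathcal K$ consist of those $z\in[0,s]^s$ for which $\langle\beta_*,z\rangle$ lies in a small closed neighbourhood of $[0,s]$ free of poles of $g$. This compact convex set contains $\Omega$ in the limit and eventually contains the supports of both measures. Function norms below are suprema over $\mathcal K$.

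**Step 1: an algebraic relation.** Put $v(z)=(g(z_1),\dots,g(z_s))$. In case (ii), append the coordinate $g(z_1+\dots+z_s)$. In every case, $v(z)$ and $g(x_w)$ occur together among the means for one admissible $\Phi$.

We construct real polynomials $Q(v,X)$, with degrees and coefficients bounded uniformly in $\nu$, such that the functions
$$c_i(z)=\frac1{i!}\,\partial_X^iQ\big(v(z),g(\langle\beta,z\rangle)\big)$$
satisfy
$$c_0\equiv0,\qquad\max_{1\le i\le N}\|c_i\|\ge c.\tag{5}$$

*Case (i).* Let $Q$ have degree at most $N$ in $X$ and at most $E$ in each $v_i$. It has $(N+1)(E+1)^s$ coefficients. After denominators are cleared, $c_0\equiv0$ imposes at most $(dE+dN+1)^s$ linear equations. Since $N+1>d^s$, a nonzero solution exists for a sufficiently large fixed $E$.

Normalize so that $\|Q\|=1$. If all the $c_i$ tended to zero, the limiting polynomial would vanish at $(v(z),X)$ for all $z\in\mathcal K$ and all $X$. This is impossible, since $v(z)$ fills an open set. So (5) holds along a subsequence.

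*Case (iii).* Here $\beta$ is fixed. Take a nonzero $Q$ with $c_0\equiv0$ and of least degree in $X$. Minimality gives $c_1\not\equiv0$.

*Case (ii).* We first show that each $z_i$ is a rational function of $v(z)$. The embeddings of $\mathbb C(z)$ over $\mathbb C(g(z_1),\dots,g(z_s))$ are given by $z_i\mapsto\zeta_i(z_i)$, where the $\zeta_i$ are local solutions of $g\circ\zeta_i=g$. It suffices to show that only the identity fixes $g(\sum z_i)$.

Suppose $g(\sum\zeta_i(z_i))=g(\sum z_i)$. Differentiation gives $\zeta_i'(z_i)=\zeta_j'(z_j)$ for all $i,j$. As $s\ge2$, it follows that $\zeta_i(t)=\omega t+b_i$. The map $t\mapsto\omega t+\sum b_i$ then also preserves $g$.

A nonconstant rational function has no periods, so two affine symmetries with equal slope coincide. Thus every $b_i$ equals $\sum_jb_j$, which forces $b_i=0$. Finally, $g(\omega t)=g(t)$ and $g'(0)\ne0$ give $\omega=1$.

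Substituting these rational expressions for $z$ into $g(\langle\beta,z\rangle)$ gives a relation $Q=q_0(v)+q_1(v)X$ of bounded degree, with $q_1(v(z))\not\equiv0$. Taking real or imaginary parts makes it real. Choose $q_0,q_1$ in a fixed finite-dimensional space on which $q\mapsto q\circ v$ is injective. Normalizing as in case (i) gives (5).

**Step 2: rescaling.** Put $\lambda=\max_i\delta^i\|c_i\|$, so that $\lambda\ge c\delta^N$.

The $c_i$ are polynomials of bounded degree divided by a common denominator, which converges and is bounded away from zero on $\mathcal K$. We may therefore assume that $\delta^ic_i/\lambda$ converges uniformly to a rational function $\gamma_i$. These limits are not all zero, and $\gamma_0\equiv0$.

Let $r\ge1$ be the largest index with $\gamma_r\not\equiv0$. Define
$$P=\frac{\delta^{r-1}}{(r-1)!\,\lambda}\,\partial_X^{r-1}Q.$$
Its coefficients are $O(\delta^{-N})$. Uniformly for $z\in\mathcal K$ and bounded $Y$,
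$$P\big(v(z),\,g(\langle\beta,z\rangle)+\delta Y\big)=\sum_{i\ge r-1}\binom i{r-1}\frac{\delta^ic_i(z)}{\lambda}\,Y^{i-r+1}\longrightarrow\gamma_{r-1}(z)+r\gamma_r(z)Y.$$
The first model corresponds to $Y=0$. The second corresponds to
$$Y=\frac{g(\langle\tilde\beta,z\rangle)-g(\langle\beta,z\rangle)}\delta\longrightarrow Y_*(z)=g'(\langle\beta_*,z\rangle)\,\langle e_*,z\rangle.$$

**Step 3: contradiction.** Fix a polynomial $f$ and apply (4) to $\psi=f(v(z))P(v(z),g(x_w))$. Both expectations are the same combination of moments of bounded order, with coefficients $O(\delta^{-N})$. Their difference tends to zero because $\varepsilon_\nu=o(\delta^N)$. The error term in (4) is $O(\delta^N)$. In the limit,
$$\int f(v(z))\,\gamma_r(z)\,Y_*(z)\,d\sigma_*=0.$$
Polynomials in $v(z)$ are dense in $C(\mathcal K)$. Hence $\gamma_rY_*=0$ almost everywhere on $\Omega$. Both factors are analytic and not identically zero, a contradiction. ∎

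### III-C. Beer's Law: Proof of Lemma 3

**Step 1: the good dictionaries.** For almost every $A$, all free entries are positive, and every $\beta=\beta_{S,w}$ with $w\notin R$ satisfies
$$\operatorname{dist}(\langle q,\beta\rangle,\mathbb Z)\ge c\|q\|^{-s-1}\qquad(0\ne q\in\mathbb Z^s).$$
This follows from the Borel–Cantelli lemma. Fix such an $A$. Constants may now depend on it.

By the Erdős–Turán–Koksma inequality [18], the discrepancy of $\beta,2\beta,\dots,J\beta$ modulo one is at most $C(1/B+B^{2s+1}/J)$ for every $B\ge1$. Consequently there is $b>0$ such that any $J$ consecutive multiples of $\beta$ are $CJ^{-b}$-dense modulo $\mathbb Z^s$.

For small $\Delta$, the maximizing row $w$ of Section III-A lies outside $R$. For $s=k$ this is immediate. For $s<k$, compactness shows that the atoms of $\tilde A$ are close to those of $A$ up to order and scale. Its rows outside $R$ are therefore entrywise positive, so its diagonal block also occupies the rows $R$. Thus $\tilde\beta_{S,w}=\beta_{S,w}$ for $w\in R$.

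**Step 2: Laplace transforms.** Use (4) with $N=1$. Put $L=\log(1/\Delta)$ and $D=\lceil L^{1-c}\rceil$. Choose $c<1/2$ small enough that $L/D\le D^{b/8}$. Let $J=\lfloor\sqrt D\rfloor$, and define
$$F(\xi)=\int e^{-\langle\xi,z\rangle}d\sigma,\qquad\tilde F(\xi)=\int e^{-\langle\xi,z\rangle}d\tilde\sigma,\qquad G=\frac{F-\tilde F}\delta,\qquad H=\partial_eF.$$

For $u\in\{0,\dots,D\}^s$ and $0\le j\le2J$, take $\psi=e^{-\langle u,z\rangle-jx_w}$ in (4). This gives
$$|F(u+j\beta)-\tilde F(u+j\tilde\beta)|\le C^D\varepsilon_{D+2}+C\delta^2.$$
On the support of $\sigma$ we have $\langle u+j\beta,z\rangle\ge0$. So the second derivatives of $F$ are bounded on the segment from $u+j\beta$ to $u+j\tilde\beta$. Taylor's formula yields
$$|(G-jH)(u+j\tilde\beta)|\le\eta,\qquad\eta:=C^D\varepsilon_{D+2}/\delta+CD\delta.\tag{6}$$
We will apply (6) at nearby points having very different values of $j$.

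**Step 3: localization.** Let $\mathcal B$ be the real ball of radius $D/4$ about $\xi_0=(D/2,\dots,D/2)$. Define the entire functions
$$W(\xi)=\exp\Big(-\frac{C_0L}{D^2}\sum_i(\xi_i-D/2)^2\Big),\qquad G_1=WG,\qquad G_2=JWH.$$
Both $|G|$ and $J|H|$ are at most $Ce^{L+C\|\operatorname{Re}\xi\|}$. For a large fixed $C_0$ it follows that:

- $|G_i|\le e^{-L}$ on $\mathbb R^s\setminus\mathcal B$;
- $|G_i|\le e^{CL}$ whenever $\|\operatorname{Im}\xi\|\le D$.

Let $M=\max_i\sup_{\mathbb R^s}|G_i|$. For $\xi\in\mathcal B$, restricting the integral to $\Omega/D$ gives
$$\partial_eH(\xi)=\int\langle e,z\rangle^2e^{-\langle\xi,z\rangle}d\sigma\ge cD^{-3s-2}.$$
For small $\Delta$, we have $W\ge1/2$ on the segment from $\xi_0$ to $\xi_0+e$. Hence $M\ge cD^{-3s-2}>e^{-L}$, and $M$ is attained in $\mathcal B$.

Hadamard's three-lines theorem, applied along each real direction, gives $|G_i|\le CM$ for $\|\operatorname{Im}\xi\|\le D/L$. Cauchy's estimate then gives
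$$\|\nabla G_i\|\le CML/D\quad\text{on }\mathbb R^s.\tag{7}$$

**Step 4: conclusion.** Let $\xi\in\mathcal B$ attain $M$, and let $j_0\in\{0,J\}$. By Step 1, there are an integer $j\in[j_0,j_0+D^{1/4}]$ and $u\in\mathbb Z^s$ with
$$\|u+j\tilde\beta-\xi\|\le CD^{-b/4}.$$
Since $j\tilde\beta=O(\sqrt D)$, this $u$ lies in $\{0,\dots,D\}^s$. Multiplying (6) by $W\le1$ and using (7), we obtain
$$\Big|G_1(\xi)-\frac{j_0}JG_2(\xi)\Big|\le\eta+CM\big(D^{-1/4}+D^{-b/8}\big).$$
The two choices of $j_0$ give $M\le2\eta+o(M)$. So $\eta\ge cD^{-3s-2}$ for small $\Delta$. The term $CD\delta$ in $\eta$ is negligible against this bound, and the lemma follows. ∎

### III-D. The Upper Bounds

Lemma 2(i), inequality (2) and Jensen's inequality give Theorem 1(a). Lemma 2(ii) gives the upper bound of Theorem 2(a) in the same way.

For the order $D$ in Theorem 3, inequality (2) gives $\mathbb E\,\varepsilon_D\le T^{-1/2+o(1)}$. Rational links are then covered by Lemma 2(iii).

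For Beer's law, Lemma 1 and compactness give a fixed $D_0$ such that $\varepsilon_{D_0}\ge c$ whenever $\Delta\ge\Delta_0$. When $T^{-1/2}\le\Delta\le\Delta_0$, the order required by Lemma 3 is at most $D$ for large $T$. In all cases,
$$\Delta\le T^{-1/2}+C^D\varepsilon_D.$$
Since $C^D=T^{o(1)}$, taking expectations proves Theorem 3. ∎

### III-E. Complex Branches: Proof of Lemma 4

We use the following form of the two-constants theorem [19]. Let $\mathcal O\supset[0,1]$ be a bounded connected open subset of $\mathbb C$, and let $\mathcal C\subset\mathcal O$ be compact. There is $\alpha>0$ such that every holomorphic $f$ with $|f|\le1$ on $\mathcal O$ satisfies
$$\sup_{\mathcal C}|f|\le\Big(\sup_{[0,1]}|f|\Big)^\alpha.$$

Choose a finite $d_1\le d_h$ with $d_1^s\ge J$. Some value $v_0$ has $d_1$ distinct simple preimages under $h$. For transcendental $h$ this follows from Picard's theorem, since the critical values are countable.

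Let $\zeta_1,\dots,\zeta_{d_1}$ be the corresponding local inverses on a small closed disc $U$ about $v_0$. For $b\in\{1,\dots,d_1\}^s$, put
$$\theta_b(v)=\big(\zeta_{b_1}(v_1),\dots,\zeta_{b_s}(v_s)\big).$$
For $a$ outside finitely many proper subspaces, the numbers $\langle a,\theta_b(v)\rangle$ are distinct at the centre of $U^s$. After shrinking $U$, they are distinct throughout $U^s$.

Normalize so that $\sum\|P_j\|=1$, and let $f(\theta)=\sum_j\langle a,\theta\rangle^jP_j(h(\theta))$. Any $J$ of the identities
$$f(\theta_b(v))=\sum_{j<J}\langle a,\theta_b(v)\rangle^jP_j(v)$$
form a Vandermonde system with uniformly bounded inverse. Cauchy's estimates give $\sup_{U^s}|P_j|\ge C^{-D}\|P_j\|$. Therefore
$$\sup_{\mathcal C^s}|f|\ge C^{-D},\qquad\mathcal C=\bigcup_i\zeta_i(U).$$

Choose $\mathcal O$ containing $\mathcal C$ and $[0,1]$, with closure avoiding the poles of $h$. Then $|f|\le C^D$ on $\mathcal O^s$. Applying the two-constants theorem in each variable in turn gives $\sup_{[0,1]^s}|f|\ge C^{-D}$.

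Finally, $f$ is $C^D$-Lipschitz on the cube. It thus retains half its maximum modulus on a set of volume at least $C^{-D}$, so $\|f\|_{L^2}\ge C^{-D}$. ∎

### III-F. The Lower Bounds

We prove (3) in two settings at once. Constants may depend on $J$ and on the choices below.

- For Theorem 1(b), let $A_0$ be the $k\times k$ identity followed by zero rows, let $w=n$, and put $h=g$.
- For Theorem 2(b), choose $A_0\in\mathcal U$ with rational entries of common denominator $q$. Choose $w\notin R$ and put $h(t)=e^{-t/q}$. Here $d_h=\infty$, so every $J$ is allowed.

Choose $a\in(0,1)^k$ such that each restriction $a_S$ satisfies Lemma 4, and put $\chi=\langle a,\theta\rangle$. Obtain $A_\delta$ by adding $\delta a^{\mathsf T}$ to row $w$ of $A_0$. For small $\delta>0$, it belongs to the class under consideration.

**Step 1: the form of the means.** Given $\Phi$, the Poisson means under $A_\delta$ are
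$$v_t(\theta,\xi)=g\big((\Phi A_0\theta)_t+\Phi_{tw}\,\xi\big),\qquad\xi=\delta\chi.$$
They are bounded and holomorphic in $\xi$ on a fixed disc about zero, uniformly for $\theta\in[0,1]^k$.

Their Taylor coefficients in $\xi$ are rational functions of $h(\theta)$, with denominators that do not vanish on the cube. In the first setting, this holds because each mean is $h(\theta_j)$, $g(0)$ or $g(\xi)$. In the second, each derivative of $g$ is rational in $e^{-t}$, and $e^{-(\Phi A_0\theta)_t}$ is a monomial in $h(\theta)$. Let $p(h(\theta))$ be a common denominator for all $\Phi$, all $t$ and all orders below $J$.

**Step 2: two code laws.** On each face $F_S$, consider the real finite-dimensional space $\mathcal H$ of functions
$$f=\sum_{j<J}f_j,\qquad f_j=\chi^j\,\frac{P_j(h(\theta_S))}{p(h(\theta))^D},\qquad\deg P_j\le C_1D,$$
where $C_1$ is a sufficiently large constant. By Lemma 4, the decomposition is unique and
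$$\sum_j\|f_j\|_\infty\le C^D\|f\|_{L^2(F_S)}.\tag{8}$$

For $0<\tau\le1$, the linear functional
$$f\longmapsto\sum_{j<J}\big((1+\tau)^j-1\big)\int_{F_S}f_j\,d\theta$$
therefore has norm at most $\tau C^D$ on $\mathcal H\subset L^2(F_S)$. Let $\rho_S\in\mathcal H$ represent it. A second use of (8) gives $\|\rho_S\|_\infty\le1/2$, provided $\tau=C_2^{-D}$ with $C_2$ large. The functional vanishes on constants, so $\int\rho_S=0$.

Let $\mu$ have density $(1+\rho_S)/K$ on $F_S$, and let $\tilde\mu$ have density $1/K$ on every face. Both laws belong to $\mathcal M$. We compare the models
$$(A_\delta,\mu)\qquad\text{and}\qquad(A_{(1+\tau)\delta},\tilde\mu),$$
in which $\xi=\delta\chi$ and $\xi=(1+\tau)\delta\chi$ respectively. By construction, they give equal expectations to
$$\xi^j\,\frac{P(h(\theta))}{p(h(\theta))^D}\qquad(j<J,\ \deg P\le C_1D).\tag{9}$$
Their graph coefficients in row $w$ differ by at least $c\delta\tau$, so $\Delta\ge c\delta\tau$.

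**Step 3: the observations are close.** Fix $\Phi$ and let $v_*=\min_{[0,ns]}g>0$. For $u\in\mathbb N^m$, write $|u|=\sum u_t$. Let $b_u$ be the difference between the two expectations of $\prod_t(v_t-v_*)^{u_t}$.

If $|u|\le D$, the Taylor terms of this product of order below $J$ have the form (9), and so they cancel. Cauchy's estimate for the remainder gives $|b_u|\le C^{|u|+1}\delta^J$. For all other $u$ we use $|b_u|\le C^{|u|+1}$.

Let $\mathsf P,\tilde{\mathsf P}$ be the two laws of the counts given $\Phi$, and let $\mathsf P_*=\mathrm{Poiss}(v_*)^{\otimes m}$. The means lie between $v_*$ and a constant, so $\tilde{\mathsf P}\ge c\mathsf P_*$.

In $L^2(\mathsf P_*)$, the likelihood ratios of $\mathrm{Poiss}(v)$ and $\mathrm{Poiss}(\tilde v)$ have inner product $\exp(\langle v-v_*\mathbf1,\tilde v-v_*\mathbf1\rangle/v_*)$. Expanding this exponential bounds the chi-square divergence:
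$$\sum_y\frac{(\mathsf P(y)-\tilde{\mathsf P}(y))^2}{\tilde{\mathsf P}(y)}\le C\sum_u\frac{b_u^2}{u!\,v_*^{|u|}}\le C\delta^{2J}+C\sum_{r>D}\frac{C^r}{r!}.\tag{10}$$

**Step 4: conclusion.** Take
$$D=\Big\lceil\frac{2\log T}{\log\log T}\Big\rceil,\qquad\delta=c\,T^{-1/(2J)}.$$
The last sum in (10) is at most $T^{-2+o(1)}$. For small $c$ and large $T$, the divergence per signal is therefore at most $1/(4T)$. The laws of the full data sets then have total variation distance below $1/2$.

By Le Cam's two-point bound, every estimator has expected error at least $\Delta/4\ge c\delta C_2^{-D}$ in one of the two models. This proves (3), and hence Theorem 1(b). In the second setting, the same bound holds over $\mathcal U$ for every $J$. Together with $\Delta\le1$, this proves Theorem 2(b).

For the lower bound in Theorem 2(a), take the first choice of $A_0$ and compare $(A_0,\tilde\mu)$ with $(A_\delta,\tilde\mu)$. Under any design, $|b_u|\le C^{|u|+1}\delta$ for all $u$. The divergence per signal is thus at most $C\delta^2$, and $\delta=cT^{-1/2}$ gives the claim. ∎

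## IV. CONCLUSION

For the model of Section II, we have determined the minimax exponent of nonlinear BCS under pixel sampling. It equals $1/(2d^s)$, where $d$ counts the complex branches of the inverse link. Bernoulli masks remove this loss for rational links when $s\ge2$ and $m\ge s+2$, because a summed measurement distinguishes the branches. Binary masks cannot distinguish branches that differ by a period. This is why Beer's law admits no uniform polynomial rate, although almost every dictionary can be learned at a nearly parametric one.

Matching upper bounds for non-separable dictionaries with $s<k$ remain open, as do the dependence on the dimensions and efficient computation.
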